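# A PRIORI ESTIMATES UNIFORM IN THE REYNOLDS NUMBER FOR THE TWO-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS WITH MEASURE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary Navier–Stokes system with no-slip conditions in a bounded plane domain of class $C^2$, driven by a finite Borel measure of arbitrary size. Every solution is shown to satisfy the weak $L^2$ gradient estimate of the linear Stokes system. The constant depends only on the number of holes of the domain, and not on the Reynolds number. Up to a uniformly bounded error, the velocity is given by a scalar screened Poisson equation. We deduce that the system is solvable for every finite measure in every plane domain with finitely many holes, including the whole plane; the velocity at infinity is not prescribed. For control problems with measure valued controls we obtain existence without coercivity in the state. When there is no uncontrolled force, we also prove that the optimal control vanishes once the cost parameter exceeds a multiple of the inverse viscosity, and that at this scaling the optimal states accumulate at bounded Euler flows as the viscosity tends to zero.

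**Key words.** Navier–Stokes equations, Borel measures, a priori estimates, potential estimates, Stokes paradox, sparse control

**AMS subject classifications.** 35Q30, 35B45, 35R06, 49J20, 76D03

## 1. Introduction.

Our starting point is the control problem

$$(\mathrm P)\qquad \min_{(y,u)}\ \mathcal J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\alpha\|u\|_{\mathbf M(\omega)}$$

of Casas and Kunisch [4], in which the velocity $y$ is tied to the control $u$ by

$$(1.1)\qquad\begin{cases}-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+u&\text{in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma.\end{cases}$$

Except in section 3, $\Omega\subset\mathbb R^2$ is a bounded domain with boundary $\Gamma$ of class $C^2$. The bounded components of its complement are called holes, and $m$ is their number. The control is a finite $\mathbb R^2$-valued Borel measure on a relatively closed set $\omega\subset\Omega$, so point forces and forces on curves are admitted. Its norm is the Euclidean total variation, which is equivalent to the norms used in [4]. The data are $\nu,\alpha>0$, $y_d\in\mathbf L^2(\Omega)$, and $f_0\in\mathbf W^{-1,p}(\Omega)$ with $4/3<p<2$.

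The first obstacle named in [4] is the lack of a bound for the state in terms of the norm of the control. It is circumvented there by taking a bound for $y$ from the cost functional. For scalar equations such bounds are classical [3], [18], and they are unaffected by a solenoidal drift, however strong [2]. Their proofs rest on truncation, which destroys the constraint $\operatorname{div}y=0$. For linear elliptic systems in the plane the natural bound is that of the gradient in weak $L^2$ [6].

We prove that the linear estimate survives in the nonlinear system at every Reynolds number. If $f_0=0$, then every solution of (1.1) satisfies

$$(1.2)\qquad \nu\|\nabla y\|_{L^{2,\infty}(\Omega)}\le C\|u\|_{\mathbf M(\omega)},$$

where $C$ depends only on $m$. In particular, $C$ is an absolute constant for simply connected domains. We also determine the velocity pointwise up to a bounded error. For $u\ne0$ let $\ell=\nu^2/\|u\|_{\mathbf M(\omega)}$, and let $z$ solve $-\Delta z+\ell^{-2}z=u$ in $\Omega$, $z=0$ on $\Gamma$, component by component. Then

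$$(1.3)\qquad \Big\|\nu y-\frac12z\Big\|_{L^\infty(\Omega)}\le C\|u\|_{\mathbf M(\omega)}.$$

Thus the system inherits the bounds that the maximum principle gives for $z$. For instance, a point force $b$ produces speeds of at most $C|b|/\nu$ outside a disc of radius $\nu^2/|b|$, whatever the size of the domain. This is a nonlinear effect: for the Stokes system these speeds grow like the logarithm of the size of the domain, which is the Stokes paradox.

Because the constants ignore size and shape, the estimates pass to unbounded domains. We obtain a solution for every finite measure in every plane domain with finitely many holes, with no condition of smallness, symmetry, decay, or zero total force. In the whole plane and in exterior domains this solution tends in local mean to a constant vector at infinity. We do not prescribe that vector.

The closest earlier work is that of Guillod, Korobkov, and Ren [10], who constructed solutions in $\mathbb R^2$ by Leray's invading domains [15] for every compactly supported force of class $H^{-1}$. In two regimes they also attain a prescribed velocity at infinity. Forces with zero total had been treated in [11]. The main tool of [10] compares the mean velocities on two concentric circles when *no force acts between them*. It builds on [1], [9], [13], and it was sharpened for unforced flows by Korobkov and Ren [14]. These proofs use the level sets of the Bernoulli pressure and maximum principles for it and for the vorticity, which are lost when a rough force acts everywhere.

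Lemma 2.7 below is a comparison of the same kind with forces. Its unforced case follows from [10, Theorem 7], but its proof is different. We follow a particle of the mollified flow and show that, if it is much faster than the Dirichlet norm of the velocity, nothing can slow it down or deflect it appreciably. The pressure is controlled through the Hardy space estimate of [5]. The splitting of the state into a singular linear part and a remainder of finite energy is a known device; see [4], [12], [17]. We adapt it so that the constants do not depend on the geometry. For related work on singular forces and on control by point sources we refer to [7], [16].

The following notation is used throughout.

- $\mathcal V$ is the set of solenoidal fields in $C_c^\infty(\Omega)^2$.
- $\mathbf W_s=\{y\in W_0^{1,s}(\Omega)^2:\operatorname{div}y=0\}$ and $\mathbf V=\mathbf W_2$. These fields are extended by zero to $\mathbb R^2$.
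- $\|\cdot\|_s$ is the $L^s$ norm, and $\|\cdot\|_{\mathbf M}$ is the total variation.
- $\|f\|_{2,\infty}=\sup_E|E|^{-1/2}\int_E|f|\,dx$ and $[w]=\|\nabla w\|_{2,\infty}$, so that $[w]\le\|\nabla w\|_2$.
- $\|\cdot\|_{2,1}$ is the Lorentz norm, for which $\int|fh|\,dx\le C\|f\|_{2,1}\|h\|_{2,\infty}$.
- $\bar w(x,r)$ is the mean value of $w$ on the circle $\partial B(x,r)$.

Unless otherwise stated, $C$ depends only on $m$, and further dependencies are shown by subscripts.

## 2. Analysis of the state equation.

In this section $u\in\mathbf M(\Omega)$ and $G\in L^2(\Omega)^{2\times2}$ are given, and we consider

$$(2.1)\qquad\begin{cases}-\nu\Delta y+\operatorname{div}(y\otimes y)+\nabla\mathfrak p=u+\operatorname{div}G&\text{in }\Omega,\\ \operatorname{div}y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\Gamma.\end{cases}$$

**DEFINITION 2.1.** *A solution of* (2.1) *is a field $y$ that belongs to $\mathbf W_s$ for some $s\in(1,2)$ and satisfies*

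$$(2.2)\qquad\int_\Omega(\nu\nabla y-y\otimes y+G):\nabla\psi\,dx=\int_\Omega\psi\cdot du\quad\forall\psi\in\mathcal V.$$

This is the notion used in [4], the pressure being recovered by de Rham's theorem. Solutions exist for all data [12], [17]. We recall that for $1<s<\infty$ the Stokes problem with right-hand side in $\mathbf W^{-1,s}(\Omega)$ has exactly one solution in $\mathbf W_s$, which depends continuously on the data [8, Theorem IV.6.1]. If $y\in\mathbf W_s$ with $1<s<2$, then $y\otimes y\in L^{s/(2-s)}$. Finitely many applications of this result therefore show that a solution belongs to $\mathbf W_s$ for every $s<2$. By density, (2.2) then holds for all Lipschitz solenoidal fields $\psi$ that vanish outside $\Omega$.

**THEOREM 2.2.** *Let $\Lambda>0$ satisfy $\Lambda\ge\|u\|_{\mathbf M}+\|G\|_2$, and set $\ell=\nu^2/\Lambda$. Every solution of* (2.1) *satisfies*

$$(2.3)\qquad\nu\|\nabla y\|_{2,\infty}\le C\Lambda,$$

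$$(2.4)\qquad\nu\Big(\frac1{\ell^2}\int_{B(x,\ell)}|y|^s\,dx'\Big)^{1/s}\le C_s\Lambda\quad\forall x\in\mathbb R^2,\ 1\le s<\infty.$$

*Moreover, $y=U+w$ with $w\in\mathbf V$ and*

$$(2.5)\qquad\nu\|\nabla w\|_2\le C\Lambda,\qquad\nu\|U\|_4\le C\Lambda\,\ell^{1/2}.$$

**THEOREM 2.3.** *Assume in addition that $G\in L^{2,1}(\Omega)^{2\times2}$. Let $\mathcal G_\ell$ be the Dirichlet Green function of $-\Delta+\ell^{-2}$ in $\Omega$. Then every solution of* (2.1) *satisfies*

$$(2.6)\qquad\Big|\nu y(x)-\frac12\int_\Omega\mathcal G_\ell(x,\xi)\,du(\xi)\Big|\le C\big(\Lambda+\|G\|_{2,1}\big)\quad\text{for a.e. }x\in\Omega.$$

The function $\mathcal G_\ell$ is nonnegative. It is bounded above both by the Green function of $-\Delta$ in $\Omega$ and by the fundamental solution of $-\Delta+\ell^{-2}$. The scalar $L^\infty$ estimate [18] and Hölder's inequality then give the next statement.

**COROLLARY 2.4.** *Let $y$ be a solution of* (2.1). *If $G=0$, $u\neq0$, and $\ell=\nu^2/\|u\|_{\mathbf M}$, then almost everywhere*

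$$\nu|y(x)|\le C\|u\|_{\mathbf M}+\frac1{4\pi}\int_\Omega\log^+\frac{\ell}{|x-\xi|}\,d|u|(\xi).$$

*If $u\in L^s$ with $s>1$ and $G\in L^t$ with $t>2$, then*

$$\nu\|y\|_\infty\le C_{s,t}\big(|\Omega|^{1-1/s}\|u\|_s+|\Omega|^{1/2-1/t}\|G\|_t\big).$$

*Remark* 2.5. The linear growth in $\Lambda$ is attained at every Reynolds number. Indeed, if $v\in\mathcal V$ is a circular vortex, then $(v\cdot\nabla)v$ is a gradient, and $y=tv$ solves (2.1) with $u=-t\nu\Delta v$ and $G=0$ for all $t$. The norm in (2.3) cannot be replaced by the $L^2$ norm, since by (2.6) a point force produces a logarithmic singularity. We do not know whether the dependence of $C$ on $m$ is necessary.

The proofs of the two theorems need three lemmas. The first one collects two forms of Poincaré's inequality.

**LEMMA 2.6.** *Let $w\in W^{1,1}_{\rm loc}(\mathbb R^2)$ with $[w]<\infty$.*

1. *If $B(x,r)\subset B(x',R)$ and $R\le\tau r$, then for $1\le s<\infty$*
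$$\Big(\frac1{R^2}\int_{B(x',R)}|w-\bar w(x,r)|^s\Big)^{1/s}\le C_{\tau,s}[w].$$
*Hence the means of $w$ on two circles contained in a common disc of comparable radius differ by $O([w])$.*

2. *If $w\in W_0^{1,1}(\Omega)$ and every circle $\partial B(x,t)$ with $r<t<2r$ meets $\mathbb R^2\setminus\Omega$, then $|\bar w(x,r)|\le C[w]$.*

*Proof.* We have $\|\nabla w\|_{L^t(B(x',R))}\le C_tR^{2/t-1}[w]$ for $t<2$. The first assertion follows from the Sobolev–Poincaré and trace inequalities. For the second one, a function $w\in C_c^\infty(\Omega)$ has a zero on each of the circles, so its maximum there is at most the integral of $|\nabla w|$ over the circle. This gives $\int|w|\le Cr\int|\nabla w|$ on the annulus, which extends to $W_0^{1,1}(\Omega)$ by density. It remains to apply the first assertion. $\square$

The next lemma is the core of the paper. It concerns the forced Euler equations; the viscous term will be included in $F$. The point is that its constant does not depend on $b/a$.

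**LEMMA 2.7.** *Let $v\in H^1_{\rm loc}(\mathbb R^2)^2$ be solenoidal with $\nabla v\in L^2(\mathbb R^2)$. Let $F\in L^2(\mathbb R^2)^{2\times2}$, $g\in\mathbf M(\mathbb R^2)$, and $0<a<b<\infty$. Assume that, for some distribution $q$,*

$$(2.7)\qquad(v\cdot\nabla)v+\nabla q=\operatorname{div}F+g\quad\text{in }\mathcal A=\{a<|x-x_0|<b\}.$$

*Then, with an absolute constant $C$,*

$$(2.8)\qquad|\bar v(x_0,a)-\bar v(x_0,b)|\le C\Big(\|\nabla v\|_2+\Big(\frac{\|F\|_2+\|g\|_{\mathbf M}}a\Big)^{1/2}\Big).$$

*Proof.* We take $x_0=0$, write $\bar v(r)=\bar v(0,r)$, and denote by $E$ the quantity in parentheses on the right of (2.8). We may assume $E>0$.

*Step 1. Reduction.* It suffices to prove (2.8) under the additional assumptions

$$(2.9)\qquad|\bar v(a)|\ge\tfrac12|\bar v(b)|,\qquad|\bar v(a)|\ge C_0E,$$

for a large absolute constant $C_0\ge1$. Indeed, (2.8) is trivial if both means have modulus at most $2C_0E$. Otherwise, either (2.9) holds, or $|\bar v(a)|<\frac12|\bar v(b)|$ and $|\bar v(b)|>2C_0E$. In the latter case we choose $a'\in(a,b)$ with $|\bar v(a')|=\frac12|\bar v(b)|$. The pair $(a',b)$ satisfies (2.9), so $|\bar v(b)|\le CE$, and (2.8) follows.

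Replacing $v(x)$ by $v(ax)/E$ and rotating, we may now assume

$$a=1,\qquad\|\nabla v\|_2,\ \|F\|_2,\ \|g\|_{\mathbf M}\le1,\qquad\bar v(1)=(V,0),\qquad V\ge C_0,\qquad|\bar v(b)|\le2V.$$

By Lemma 2.6 we may also assume $b\ge10^4$. We have to show that $|\bar v(1)-\bar v(b)|\le C$.

*Step 2. Decomposition of the pressure.* We have $\operatorname{div}((v\cdot\nabla)v)=-2\det\nabla v$. By [5, Theorem II.1], $\det\nabla v$ belongs to the Hardy space $\mathcal H^1(\mathbb R^2)$, with norm at most $C\|\nabla v\|_2^2$. Since the Riesz transforms are bounded on $\mathcal H^1$, there is a function $\pi_1$ with

$$(2.10)\qquad\Delta\pi_1=2\det\nabla v,\qquad\|\nabla^2\pi_1\|_1+\|\nabla\pi_1\|_2\le C.$$

Let $\pi_2\in L^2(\mathbb R^2)$ solve $\Delta\pi_2=\operatorname{div}\operatorname{div}F$, and let $\pi_3(x)=\frac1{2\pi}\int|x-\xi|^{-2}(x-\xi)\cdot dg(\xi)$. Set $\tilde F=F-\pi_2I$ and $\tilde g=g-\nabla\pi_3$, so that $\|\tilde F\|_2\le C$. We define the distribution $Z$ on $\mathbb R^2$ by

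$$(2.11)\qquad(v\cdot\nabla)v=\operatorname{div}\tilde F+\tilde g-\nabla\pi_1-Z.$$

Then $\operatorname{div}Z=0$ in $\mathbb R^2$, and $Z=\nabla(q-\pi_1-\pi_2-\pi_3)$ in $\mathcal A$. Hence $Z_1-iZ_2$ is holomorphic in $\mathcal A$. Both the flux and the circulation of $Z$ around the origin vanish, so the Laurent series has no term of order $-1$.

Let the subscript $r$ denote convolution with a standard radial mollifier supported in $B(0,r)$. With $e(x,r)=\|\nabla v\|_{L^2(B(x,r))}$, the inequalities of Cauchy–Schwarz and Poincaré give

$$(2.12)\qquad|\nabla v_r(x)|+|\partial_rv_r(x)|\le C\frac{e(x,r)}r,\qquad\big|((v\cdot\nabla)v)_r-(v_r\cdot\nabla)v_r\big|(x)\le C\frac{e(x,r)^2}r.$$

We also have

$$(2.13)\qquad|(\operatorname{div}\tilde F)_r(x)|\le\frac C{r^2}\|\tilde F\|_{L^2(B(x,r))},\qquad|\tilde g_r(x)|\le C\int\frac{d|g|(\xi)}{(r+|x-\xi|)^2},$$

and $|(\nabla\pi_1)_r|\le C/r$. If $B(x,r)\subset\mathcal A$, then $Z(x)=Z_r(x)$ by the mean value property. For such discs with $r\ge1$, (2.11) therefore yields $|Z(x)|\le C(1+|v_r(x)|)/r$.

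We use this with $|x|=3$, $r=1$, and with $|x|=b/2$, $r=b/4$. In both cases $|v_r(x)|\le CV$ by Lemma 2.6. Cauchy's formula on these two circles, and the absence of a residue, give

$$(2.14)\qquad|Z(x)|\le CV\big(|x|^{-2}+b^{-1}\big)\quad\text{for }6\le|x|\le b/4.$$

*Step 3. A fast trajectory.* For $100\le t\le T=b/8$ put $r(t)=\sqrt t$. We define $X(t)=(t,\gamma(t))$ and $W(t)=v_{r(t)}(X(t))$ by the ordinary differential equation

$$\gamma'=W_2/W_1,\qquad\gamma(100)=0.$$

Lemma 2.6 gives $|W(100)-\bar v(1)|\le C$. For large $C_0$ there is thus a maximal interval $[100,t_*)\subset[100,T)$ on which $|W-\bar v(1)|<V/2$. On this interval $W_1>V/2$ and $|\gamma'|<1$. Hence $t\le|X(t)|\le\sqrt2\,t$, and the discs $B(X(t),r(t))$ lie in $\{6\le|x|\le b/4\}$. Since $X'=W/W_1$, we have

$$(2.15)\qquad W'=\frac1{W_1}\big((v_r\cdot\nabla)v_r\big)(X)+\frac1{2r}(\partial_rv_r)(X).$$

For every nonnegative $h\in L^1(\mathbb R)$,

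$$(2.16)\qquad\int_{100}^\infty\frac1{r(t)}\int_{t-r(t)}^{t+r(t)}h(\sigma)\,d\sigma\,dt\le C\|h\|_1.$$

Indeed, the values $t\ge100$ with $|t-\sigma|<\sqrt t$ are comparable to $\sigma$ and lie in an interval of length $C\sqrt\sigma$.

We now integrate over $(100,t_*)$, writing $e=e(X(t),r(t))$. Inequality (2.16) with $h(\sigma)=\int|\nabla v(\sigma,x_2)|^2dx_2$ gives $\int e^2r^{-1}dt\le C$. Since $\int_{100}^\infty r^{-3}dt<\infty$, it follows that $\int e\,r^{-2}dt\le C$. The same argument applied to $\tilde F$, together with (2.13), shows that

$$\int|(\operatorname{div}\tilde F)_r(X)|\,dt\le C,\qquad\int|\tilde g_r(X)|\,dt\le C\iint\frac{dt\,d|g|(\xi)}{(1+|t-\xi_1|)^2}\le C.$$

For the pressure we take $h(\sigma)=\int|\partial_2\nabla\pi_1(\sigma,x_2)|\,dx_2$. By (2.10), $\|h\|_1\le C$ and $|\nabla\pi_1(x)|\le h(x_1)$ almost everywhere. Therefore (2.16) gives $\int|(\nabla\pi_1)_r(X)|\,dt\le C$. Finally, $\int|Z(X)|\,dt\le CV$ by (2.14).

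Inserting (2.11), (2.12), and these bounds into (2.15), we obtain

$$\int_{100}^{t_*}|W'|\,dt\le\frac{C(1+V)}V+C\le C.$$

This constant does not depend on $C_0$. If $C_0$ is large enough, we conclude that $t_*=T$ and

$$(2.17)\qquad|W(t)-\bar v(1)|\le C\quad\text{for }100\le t<T.$$

*Step 4. Comparison with the outer mean.* Let $h(\sigma)$ be the essential supremum of $|v(\sigma,x_2)-\bar v(b)|$ over $|x_2|<b$ if $|\sigma|<b$, and let $h(\sigma)=0$ otherwise. Then

$$\|h\|_1\le\int_{(-b,b)^2}\Big(|\partial_2v|+\frac{|v-\bar v(b)|}{2b}\Big)dx\le Cb.$$

By (2.16), $\int_{100}^T|W(t)-\bar v(b)|\,dt\le Cb$. As $T-100\ge b/10$, there is a $t$ with $|W(t)-\bar v(b)|\le C$. Together with (2.17), this proves the lemma. $\square$

The third lemma provides an approximate Green matrix for the Stokes system, cut off at a prescribed length $\delta$. Small holes are the reason why some care is needed. We fix an interior point $\zeta_i$ of each hole, $1\le i\le m$.

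**LEMMA 2.8.** *Let $0<\delta\le1$. For each $\xi\in\Omega$, writing $\zeta_0=\xi$, there exist a matrix field $K_\xi$ with trace $\kappa_\xi$, a matrix field $g_\xi\in C_c^\infty(\mathbb R^2)^{2\times2}$, and a function $g'_\xi\in C_c^\infty(\mathbb R^2)$. They are Borel measurable in $\xi$ and have the following properties, with $C$ independent of $\delta$ and $\xi$.*

1. *$K_\xi\in W^{1,s}(\mathbb R^2)^{2\times2}$ for $s<2$, and its columns are solenoidal. It vanishes outside $\Omega\cap\bigcup_{i=0}^mB(\zeta_i,\delta)$, and*
$$(2.18)\qquad\|K_\xi\|_4\le C\delta^{1/2},\qquad|\nabla K_\xi(x)|\le C\sum_{i=0}^m\frac1{|x-\zeta_i|},\qquad\Big|K_\xi-\frac12\kappa_\xi I\Big|\le C.$$

2. *For all $c\in\mathbb R^2$, all smooth solenoidal fields $\psi$, and all smooth functions $\chi$ on $\mathbb R^2$,*
$$(2.19)\qquad\int\nabla(K_\xi c):\nabla\psi=c\cdot\psi(\xi)-\int(g_\xi c)\cdot\psi,\qquad\int\nabla\kappa_\xi\cdot\nabla\chi=\chi(\xi)-\int g'_\xi\chi.$$

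3. *We have $\|g_\xi\|_1+\|g'_\xi\|_1\le C$, and $\|g_\xi\|_\infty+\|g'_\xi\|_\infty$ is a locally bounded function of $\xi\in\Omega$. For every $w\in W_0^{1,1}(\Omega)$,*
$$(2.20)\qquad\Big|\int g_\xi w\Big|+\Big|\int g'_\xi w\Big|\le C\Big([w]+\sup_x|\bar w(x,\delta)|\Big).$$

*Proof.* *Step 1. Truncated fundamental solutions.* Let $\theta\in C^\infty(0,\infty)$ satisfy $\theta(r)=-\frac1{4\pi}\log r$ for $r\le\frac12$ and $\theta(r)=0$ for $r\ge1$. Put

$$S(x)=\theta(|x|)I+|x|\theta'(|x|)\Big(I-\frac{x\otimes x}{|x|^2}\Big).$$

The columns of $S$ are solenoidal, and $S-\frac12(\operatorname{tr}S)I$ is bounded. In $B(0,\frac12)$, $S$ differs by a constant from the Stokes fundamental solution, and $\operatorname{tr}S$ differs by a constant from that of $-\Delta$. Cutting off the Stokes pressure as well, we find that $S$ and $\operatorname{tr}S$ satisfy (2.19) with $\xi=0$ and smooth remainders $k$, $k'$ supported in the closed unit disc. Testing with constants gives $\int k=I$ and $\int k'=1$.

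For $a>0$ set $S_a(x)=S(x/a)$, $k_a(x)=a^{-2}k(x/a)$, and $k'_a(x)=a^{-2}k'(x/a)$. For $a=0$ we let all three be zero. If $0<b<a$, then

$$(2.21)\qquad S_a-S_b=\frac{\log(a/b)}{4\pi}\,I\ \text{ for }|x|\le\frac b2,\qquad S_a-S_b=0\ \text{ for }|x|\ge a.$$

*Step 2. A tree of annuli.* Consider the numbers $|\zeta_i-\zeta_l|$, $\operatorname{dist}(\zeta_i,O)$, and $\operatorname{diam}O$, where $O$ runs through the components of $\mathbb R^2\setminus\Omega$. List those that lie in $(0,\delta)$, together with $\delta$, as $\lambda_1<\dots<\lambda_n=\delta$, and put $\lambda_0=0$. Then $n\le C$.

Call $j<n$ a *gap* if $\lambda_{j+1}>100\lambda_j$; in particular, $0$ is a gap. For a gap $j$, each of the above numbers is either at most $\lambda_j$ or at least $\lambda_{j+1}$. Hence $|\zeta_i-\zeta_l|\le\lambda_j$ is an equivalence relation on the points $\zeta_i$.

An *edge* $e$ is a pair formed by a gap $j$ and one of its classes. Let $\zeta_e$ be the point of the class with least index, and set

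$$a_e=\lambda_{j+1}/10,\qquad b_e=10\lambda_j,\qquad\mathcal A_e=\{b_e/2<|x-\zeta_e|<a_e\}.$$

The *children* of $e$ are the edges of the preceding gap whose classes are contained in that of $e$. We form a tree by identifying the lower end of each edge with the upper ends of its children, and by joining the upper ends of the edges of the last gap into a root. The tree has at most $C$ edges and the following properties.

- The discs $B(\zeta_e,a_e)$ belonging to the same gap are disjoint.
- If $e'$ is a child of $e$, then $B(\zeta_{e'},a_{e'})\subset B(\zeta_e,b_e/2)$ and $b_e\le Ca_{e'}$.
- For the edges at the root, $\delta/C\le a_e\le\delta$.

Call $e$ *blocked* if $\mathcal A_e$ meets some component $O$. In that case $\operatorname{dist}(\zeta_e,O)\le\lambda_j$ and $\operatorname{diam}O\ge\lambda_{j+1}=10a_e$. So $O$ meets every circle about $\zeta_e$ with radius between $b_e/2$ and $a_e$. Among the edges of the gap $0$, the only unblocked one is the edge $e_0$ with class $\{\xi\}$.

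*Step 3. Construction of $K_\xi$.* We regard the tree as an electrical network. The root and both ends of every blocked edge are *grounded*. Each unblocked edge $e\ne e_0$ has resistance $R_e=\frac1{4\pi}\log(a_e/b_e)$. A unit current is injected at the upper end of $e_0$.

Let $\Phi$ be the resulting potential, which is zero at grounded vertices. It exists and is unique, because going upward from any vertex one reaches a grounded vertex. Let $I_e$ be the upward current in $e$. Thus $I_{e_0}=1$, $I_e=0$ on blocked edges, and on the other edges $R_eI_e$ is the value of $\Phi$ at the lower end minus its value at the upper end. If the lower end of $e\neq e_0$ is not grounded, then $I_e$ is the sum of the currents of its children.

The maximum principle gives $\Phi\ge0$. Summing Kirchhoff's law over a set $\{\Phi\ge t\}$ with $t>0$ shows that the currents leaving this set, all nonnegative, add up to at most one. Hence $|I_e|\le1$ for every edge. We define

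$$K_\xi=\sum_eI_e\,(S_{a_e}-S_{b_e})(\cdot-\zeta_e),\qquad g_\xi=\sum_eI_e\,(k_{a_e}-k_{b_e})(\cdot-\zeta_e),$$

and $g'_\xi$ in the same way with $k'$ in place of $k$.

The construction involves only comparisons of finitely many continuous functions of $\xi$ and the solution of a linear system, so it is Borel measurable. Properties (2.18) and (2.19) and the $L^1$ bounds follow from Step 1. The local $L^\infty$ bounds hold because $\lambda_1$ is bounded below on compact subsets of $\Omega$.

Let us check that $K_\xi(x)=0$ for $x\notin\Omega$. The edges whose discs $B(\zeta_e,a_e)$ contain $x$ form a chain descending from the root. If the chain is empty, there is nothing to prove. Otherwise let $e$ be its last edge. The point $x$ lies in no unblocked annulus, so by (2.21) the sum defining $K_\xi(x)$ telescopes to $I$ times the value of $\Phi$ at the lower end of $e$.

This vertex is grounded if $e$ is blocked. If $e$ is not blocked, then $e\ne e_0$, and the component containing $x$ lies in $\bar B(\zeta_e,b_e/2)$. It is therefore a hole whose point $\zeta_i$ belongs to the class of $e$. Let $e'$ be the child of $e$ that contains $\zeta_i$. The hole connects $\zeta_i$ with the point $x\notin B(\zeta_{e'},a_{e'})$, so $e'$ is blocked. The vertex is grounded in this case too.

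*Step 4. Proof of* (2.20). By Lemma 2.6,

$$\int k_r(x-\zeta_e)w(x)\,dx=\bar w(\zeta_e,r)I+O([w]).$$

We attach the circle of radius $a_e$ to the upper end of $e$, and the circle of radius $b_e$, if $b_e>0$, to its lower end. At any vertex other than the root, the attached circles lie in a common disc of comparable radius. The means of $w$ on them agree up to $O([w])$.

At an ungrounded vertex the corresponding coefficients add up to zero by Kirchhoff's law. At an end of a blocked edge the means are $O([w])$ by the second part of Lemma 2.6. At the root they are bounded by $C[w]+\sup_x|\bar w(x,\delta)|$. Summing over the vertices proves (2.20) for $g_\xi$, and the same argument applies to $g'_\xi$. $\square$

*Proof of Theorem* 2.2. The substitution $y(x)=(\Lambda/\nu)\tilde y(x/\ell)$ preserves $m$ and reduces the statement to the case

$$\nu=\Lambda=\ell=1,\qquad\|u\|_{\mathbf M}+\|G\|_2\le1.$$

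Let $\delta\in(0,1]$. Until $\delta$ is fixed in Step 3, all constants are independent of it.

*Step 1. Energy estimate for the regular part.* Put

$$U=\int_\Omega K_\xi\,du(\xi),\qquad g=\int_\Omega g_\xi\,du(\xi),\qquad w=y-U.$$

By Lemma 2.8 and Minkowski's inequality, $U\in\mathbf W_s$ for all $s<2$, and

$$(2.22)\qquad[U]\le C,\qquad\|U\|_4\le C\delta^{1/2},\qquad\|g\|_1\le C.$$

From (2.2) and (2.19) we get

$$(2.23)\qquad\int_\Omega\nabla w:\nabla\psi\,dx=\int_\Omega(y\otimes y-G):\nabla\psi\,dx+\int_\Omega g\cdot\psi\,dx\quad\forall\psi\in\mathcal V.$$

By (2.20) and $y\in L^4$, the right-hand side extends continuously to $\mathbf V$. Uniqueness for the Stokes problem in $\mathbf W_s$ shows that $w\in\mathbf V$. Hence the quantities

$$D=\|\nabla w\|_2,\qquad A=\sup_x|\bar w(x,\delta)|$$

are finite. Set $H=y\otimes y-w\otimes w=U\otimes w+w\otimes U+U\otimes U$. On any disc of radius $\delta$ the $L^4$ norm of $w$ is at most $C\delta^{1/2}(A+D)$. The support property of $K_\xi$ and (2.18) give $\||K_\xi||w|\|_2\le C\delta(A+D)$, and therefore

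$$(2.24)\qquad\|H\|_2\le C\delta(1+A+D).$$

In (2.23) we let $\psi$ tend to $w$ in $\mathbf V$. Using (2.20) and $\int(w\otimes w):\nabla w\,dx=0$, we obtain

$$(2.25)\qquad D^2\le(1+\|H\|_2)D+C(A+D).$$

*Step 2. Estimate of the mean velocities.* By (2.23) and de Rham's theorem,

$$(2.26)\qquad(w\cdot\nabla)w+\nabla q=\operatorname{div}F+g\ \text{ in }\Omega,\qquad F=\nabla w+G-H.$$

From (2.22) and (2.24), $N:=\|F\|_2+\|g\|_1\le C(1+D+\delta A)$.

Fix $x\in\mathbb R^2$. Let $J$ be the set of radii $r\ge\delta$ for which $\partial B(x,r)$ meets $\mathbb R^2\setminus\Omega$. It is a union of at most $m+1$ closed intervals, one of them unbounded. Let $r_*$ be the least $r$ with $[r,2r]\subset J$. Then $|\bar w(x,r_*)|\le CD$ by Lemma 2.6.

The interval $[\delta,r_*]$ splits into at most $2m+2$ subintervals $[a,b]$ of two kinds. Either $b<2a$, and Lemma 2.6 applies, or the annulus $\{a<|\cdot-x|<b\}$ lies in $\Omega$, and Lemma 2.7 applies. Adding the increments and taking the supremum over $x$, we find

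$$A\le CD+C\Big(\frac N\delta\Big)^{1/2}\le CD+C\Big(\frac{1+D}\delta+A\Big)^{1/2}.$$

Young's inequality yields

$$(2.27)\qquad A\le C\big(D+\delta^{-1}\big).$$

*Step 3. Conclusion.* Combining (2.24), (2.25), and (2.27), we arrive at

$$D^2\le C_1\delta D^2+C\big(D+\delta^{-1}\big),$$

where $C_1\ge1$ depends only on $m$. We fix $\delta=1/(2C_1)$. Then

$$(2.28)\qquad D+A+\|F\|_2+\|g\|_1\le C.$$

Together with (2.22), this gives (2.3) and (2.5). Estimate (2.4) follows from (2.22), (2.28), and Lemma 2.6. $\square$

*Proof of Theorem* 2.3. We normalize $\nu=\Lambda=\ell=1$ as before; the norm $\|G\|_{2,1}$ scales like $\|G\|_2$. Let $z=\int\mathcal G_1(\cdot,\xi)\,du(\xi)$.

Denote by $\mathcal B$ the fundamental solution of $-\Delta+1$. After extension by zero, $\mathcal G_1(\cdot,\xi)=\mathcal B(\cdot-\xi)-\mathcal B*\mu_\xi$, where $\mu_\xi$ is a nonnegative measure on $\Gamma$ of mass at most one. Since $\mathcal B\in L^2(\mathbb R^2)$ and $|\nabla\mathcal B(x)|\le C/|x|$, we have $\|z\|_2+[z]\le C$. With Theorem 2.2 and Lemma 2.6 it follows that

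$$(2.29)\qquad[y]+[z]+\sup_x|\bar y(x,1)|+\sup_x|\bar z(x,1)|\le C.$$

Let $\varphi\in C_c^\infty(\Omega)^2$ with $\|\varphi\|_1\le1$. We apply Lemma 2.8 with $\delta=1$ and set

$$U^\varphi=\int K_\xi\varphi(\xi)\,d\xi,\qquad Y^\varphi=\int\kappa_\xi\varphi(\xi)\,d\xi.$$

We define $g^\varphi$ and $g'^{\varphi}$ likewise from $g_\xi$ and $g'_\xi$; these two fields are bounded. The fields $U^\varphi$ and $Y^\varphi$ vanish outside $\Omega$. They are Lipschitz by (2.18), because $\zeta_1,\dots,\zeta_m$ have positive distance from $\Omega$.

We may therefore test the equations for $y$ and $z$ with $U^\varphi$ and $Y^\varphi$. After mollification we may also insert $y$ and $z$ in the integrated form of (2.19). This gives

$$\int\varphi\cdot y=\int U^\varphi\cdot du+\int(y\otimes y-G):\nabla U^\varphi+\int g^\varphi\cdot y,$$

$$\int\varphi\cdot z=\int Y^\varphi\cdot du-\int Y^\varphi\cdot z+\int g'^{\varphi}\cdot z.$$

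The last term of each identity is bounded by $C$, owing to (2.20) and (2.29). From (2.18) we get

$$\|U^\varphi-\tfrac12Y^\varphi\|_\infty\le C,\qquad\|Y^\varphi\|_2\le C,\qquad\int|G||\nabla U^\varphi|\le C\|G\|_{2,1}.$$

Finally, $\nabla K_\xi$ is supported in $m+1$ unit discs and is bounded in $L^{3/2}$. Hence (2.4) with $s=6$ gives $\int|y|^2|\nabla U^\varphi|\le C$. Altogether,

$$\Big|\int\varphi\cdot\big(y-\tfrac12z\big)\,dx\Big|\le C(1+\|G\|_{2,1}).$$

Since $\varphi$ is arbitrary, (2.6) follows. $\square$

## 3. Existence of solutions in unbounded domains.

In this section only, $\Omega\subset\mathbb R^2$ is a connected open set whose complement has at most $m$ bounded components. It need not be bounded or regular. The plane, half-planes, channels, and exterior domains are included.

By a solution of (2.1) we now mean a field $y$ that satisfies (2.2) and that, for every $s<2$, lies in the closure of $\mathcal V$ in $W^{1,s}_{\rm loc}(\mathbb R^2)^2$. The latter requirement expresses the no-slip condition; it is void at isolated boundary points.

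**THEOREM 3.1.** *For all $\nu>0$, $u\in\mathbf M(\Omega)$, and $G\in L^2(\Omega)^{2\times2}$, system* (2.1) *has a solution that satisfies* (2.3) *and* (2.4), *and also* (2.6) *if $G\in L^{2,1}$. If $\mathbb R^2\setminus\Omega$ is bounded or empty, then for this solution there is a vector $y_\infty\in\mathbb R^2$ such that*

$$(3.1)\qquad\nu|y_\infty|\le C\Lambda,\qquad\lim_{|x|\to\infty}\|y-y_\infty\|_{L^4(B(x,1))}=0.$$

*Proof.* We again normalize $\nu=\Lambda=1$.

*Step 1. Existence.* Every compact subset of $\Omega$ lies in a smooth bounded domain $\Omega'\Subset\Omega$. We add to $\Omega'$ those of its holes that are contained in $\Omega$. Each remaining hole contains a bounded component of $\mathbb R^2\setminus\Omega$, so at most $m$ holes remain. In this way we obtain an increasing exhaustion $\{\Omega_k\}$ of $\Omega$ by smooth bounded domains with at most $m$ holes.

Let $y_k$ solve (2.1) in $\Omega_k$ with the restricted data. By (2.3) and (2.4), the sequence is bounded in $W^{1,s}_{\rm loc}(\mathbb R^2)$ for every $s<2$. A subsequence converges weakly in these spaces, and strongly in $L^t_{\rm loc}$ for every finite $t$, to a field $y$. It satisfies (2.2), (2.3), and (2.4). It lies in the closure of $\mathcal V$ because closed subspaces are weakly closed. The Green functions of $\Omega_k$ increase to that of $\Omega$ and are dominated by the fundamental solution, so (2.6) passes to the limit as well.

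*Step 2. Behavior at infinity.* We decompose $y_k=U_k+w_k$ as in the proof of Theorem 2.2. By (2.22) and (2.28), we may pass to the limit in (2.26) along a further subsequence. Thus $y=U+w$, where $U\in L^4(\mathbb R^2)$, $\nabla w\in L^2(\mathbb R^2)$, and $w$ is solenoidal in $\mathbb R^2$. Moreover, $w$ satisfies the equation in (2.26) with some $F\in L^2$ and some finite measure $g$. Put $N=\|F\|_2+\|g\|_{\mathbf M}$.

Assume that $\mathbb R^2\setminus\Omega$ is bounded, and let $\varepsilon>0$. Choose $R$ so that $\mathbb R^2\setminus\Omega\subset B(0,R)$ and $\|\nabla w\|_{L^2(\{|x|>R/2\})}\le\varepsilon$. Write $w=\nabla^\perp\Psi$. Let $L$ be the affine function such that $\Psi-L$ and its gradient have zero mean on $\{R/2<|x|<R\}$. Let $\chi$ be a standard cutoff, equal to $0$ for $|x|\le R/2$ and to $1$ for $|x|\ge R$. The field

$$v=\nabla^\perp\big(L+\chi(\Psi-L)\big)$$

coincides with $w$ for $|x|\ge R$, and $\|\nabla v\|_2\le C\varepsilon$ by Poincaré's inequality.

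Fix $a>R$ with $N/a\le\varepsilon^2$ and $a\ge1$. Lemma 2.7 applied to $v$ gives $|\bar w(0,a)-\bar w(0,b)|\le C\varepsilon$ for all $b>a$. Since $\varepsilon$ is arbitrary, $\bar w(0,b)$ has a limit $y_\infty$ as $b\to\infty$.

For large $|x|$, Lemmas 2.7 and 2.6 applied to $v$ also give

$$|\bar w(x,a)-\bar w(x,|x|/2)|+|\bar w(x,|x|/2)-\bar w(0,|x|)|\le C\varepsilon.$$

For this fixed $a$, the $L^4(B(x,a))$ norms of $w-\bar w(x,a)$ and of $U$ tend to zero as $|x|\to\infty$. Hence the upper limit of the norm in (3.1) is at most $C\varepsilon$, and so it is zero. The bound on $y_\infty$ now follows from (2.4). $\square$

*Remark* 3.2. A compactly supported force of class $H^{-1}$ is the sum of a smooth compactly supported field and the divergence of an $L^2$ tensor [10, Lemma 2]. The forces of [10] are therefore admitted in Theorem 3.1. The theorem does not assert that $y_\infty=0$, and it does not settle the problem of attaining a given velocity at infinity.

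## 4. Consequences for the control problem (P).

We return to a bounded domain of class $C^2$ and to system (1.1), whose solutions are taken in $\mathbf W_p$. We begin with the estimate of the states by the controls.

**PROPOSITION 4.1.** *There are constants $C_{\Omega,p}$, independent of $\nu$ and $f_0$, and $c_0=c_0(\Omega,p,\nu,f_0)$ such that every solution of* (1.1) *satisfies*

$$(4.1)\qquad\|y\|_{\mathbf W_0^{1,p}(\Omega)}\le\frac{C_{\Omega,p}}\nu\|u\|_{\mathbf M(\omega)}+c_0.$$

*If $f_0=0$, one can take $c_0=0$.*

*Proof.* The case $f_0=0$ follows from (2.3). In general, given $\varepsilon>0$, we write $f_0=\operatorname{div}(G_1+G_2)$ with $\|G_1\|_p\le\varepsilon$ and $G_2$ bounded. Let $y_1$ solve the Stokes problem with viscosity $\nu$ and force $\operatorname{div}G_1$. Since $p>4/3$, both $\|\nabla y_1\|_p$ and $\|y_1\|_4$ are at most $C_{\Omega,p}\,\varepsilon/\nu$.

The difference $y_2=y-y_1$ solves (2.1) with

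$$G=G_2-y_1\otimes y_2-y_2\otimes y_1-y_1\otimes y_1\in L^2.$$

By (2.3),

$$\nu\|\nabla y_2\|_p\le C_{\Omega,p}\Big(\|u\|_{\mathbf M(\omega)}+\|G_2\|_2+\frac\varepsilon\nu\|\nabla y_2\|_p+\frac{\varepsilon^2}{\nu^2}\Big).$$

Taking $\varepsilon=\nu^2/(2C_{\Omega,p})$, we absorb the third term and obtain (4.1). $\square$

The cost functional no longer has to control the state. The next theorem covers, for example, observation on a subdomain or on a smooth curve, and linear objectives when $\alpha$ is large enough.

**THEOREM 4.2.** *Let $\mathcal F:\mathbf W_p\to\mathbb R$ be weakly sequentially lower semicontinuous, with $\mathcal F(y)\ge-c_1-c_2\|y\|_{\mathbf W_0^{1,p}(\Omega)}$ for some $c_1,c_2\ge0$. If $\alpha>c_2C_{\Omega,p}/\nu$, then $\mathcal F(y)+\alpha\|u\|_{\mathbf M(\omega)}$ attains its minimum among the pairs that satisfy* (1.1).

*Proof.* Feasible pairs exist. By (4.1) and the assumption on $\alpha$, a minimizing sequence has bounded controls, and hence bounded states. Along a subsequence, the controls converge weakly* in $\mathbf M(\omega)$ and the states converge weakly in $\mathbf W_p$ and strongly in $\mathbf L^2(\Omega)$. The limit satisfies (1.1), and it is optimal by lower semicontinuity. $\square$

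The last two results use that the estimates are uniform in $\nu$. The first one locates the values of $\alpha$ for which it is best not to act at all. Its second part is the usual first order condition. Its first part is global, although (P) is not convex.

**THEOREM 4.3.** *Let $f_0=0$, and let $\varphi_d$ solve the Stokes problem with unit viscosity and force $y_d$.*

1. *If $\alpha\nu>C|\Omega|^{1/2}\|y_d\|_2$, then $(0,0)$ is the unique solution of* (P).
2. *If $\alpha\nu<\sup_\omega|\varphi_d|$, then $(0,0)$ is not a local solution of* (P).

*Proof.* For every feasible pair,

$$\mathcal J(y,u)-\mathcal J(0,0)=\frac12\|y\|_2^2-\int_\Omega y\cdot y_d\,dx+\alpha\|u\|_{\mathbf M(\omega)}.$$

Sobolev's inequality and (2.3) give $\|y\|_2\le C\|\nabla y\|_1\le C|\Omega|^{1/2}\|u\|_{\mathbf M(\omega)}/\nu$. This proves the first assertion.

For the second one, choose $\xi\in\omega$ with $|\varphi_d(\xi)|>\alpha\nu$. Let $u$ be the point force at $\xi$ of size $t>0$ in the direction of $\varphi_d(\xi)$. Any corresponding state is $O(t)$ in $\mathbf W_s$ for each $s<2$. Since $\varphi_d\in\mathbf W_s$ for all finite $s$, we may test (1.1) with it and find $\nu\int y\cdot y_d\,dx=t|\varphi_d(\xi)|+O(t^2)$. Hence $\mathcal J(y,u)<\mathcal J(0,0)$ for small $t$. $\square$

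Thus, when $\varphi_d$ does not vanish identically on $\omega$, the threshold is of exact order $1/\nu$ for all viscosities. At this order the optimal states are compact as $\nu\to0$, and their singularities disappear in the limit.

**THEOREM 4.4.** *Let $f_0=0$, $\beta>0$, and $\nu_k\to0$. Let $(y_k,u_k)$ solve* (P) *with $\nu=\nu_k$ and $\alpha=\beta/\nu_k$. Then a subsequence of $\{y_k\}$ converges, weakly in $\mathbf W_p$ and strongly in $\mathbf L^s(\Omega)$ for every finite $s$, to a weak solution $v\in\mathbf V\cap\mathbf L^\infty(\Omega)$ of the unforced stationary Euler equations. Moreover,*

$$\|\nabla v\|_2+\|v\|_\infty\le\frac C\beta\|y_d\|_2^2.$$

*Proof.* Put $M=\|y_d\|_2^2/(2\beta)$; we may assume $M>0$. Comparison with $(0,0)$ gives $\|u_k\|_{\mathbf M(\omega)}\le M\nu_k$. We apply Theorem 2.2 with $\Lambda=M\nu_k$, so that $\ell_k=\nu_k/M\to0$.

By (2.3), a subsequence converges to some $v$ in the stated sense. The viscous term and the force tend to zero in (2.2), so $\int(v\otimes v):\nabla\psi\,dx=0$ for all $\psi\in\mathcal V$. By (2.5), $y_k=U_k+w_k$ with $\|U_k\|_4\to0$ and $\|\nabla w_k\|_2\le CM$. Hence $v\in\mathbf V$ and $\|\nabla v\|_2\le CM$. Finally, the averages of $y_k$ over discs of radius $\ell_k$ converge to $v$ in $L^1$, and by (2.4) they are bounded by $CM$. $\square$

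*Remark* 4.5. The limit need not be zero. Let $\omega=\Omega$, and let $y_d\in\mathcal V$ be a nonzero circular vortex. The pair $(y_d,-\nu_k\Delta y_d)$ is feasible by Remark 2.5. Hence $\frac12\|v-y_d\|_2^2\le\beta\|\Delta y_d\|_1$, and $v\ne0$ for small $\beta$.

## REFERENCES

[1] C. J. Amick, *On Leray's problem of steady Navier–Stokes flow past a body in the plane*, Acta Math., 161 (1988), pp. 71–130.

[2] H. Berestycki, A. Kiselev, A. Novikov, and L. Ryzhik, *The explosion problem in a flow*, J. Anal. Math., 110 (2010), pp. 31–65.

[3] L. Boccardo and T. Gallouët, *Non-linear elliptic and parabolic equations involving measure data*, J. Funct. Anal., 87 (1989), pp. 149–169.

[4] E. Casas and K. Kunisch, *Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls*, SIAM J. Control Optim., 57 (2019), pp. 1328–1354.

[5] R. Coifman, P.-L. Lions, Y. Meyer, and S. Semmes, *Compensated compactness and Hardy spaces*, J. Math. Pures Appl., 72 (1993), pp. 247–286.

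[6] G. Dolzmann and S. Müller, *Estimates for Green's matrices of elliptic systems by $L^p$ theory*, Manuscripta Math., 88 (1995), pp. 261–273.

[7] F. Fuica, F. Lepe, E. Otárola, and D. Quero, *An optimal control problem for the Navier–Stokes equations with point sources*, arXiv:2112.15061.

[8] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, New York, 2011.

[9] D. Gilbarg and H. F. Weinberger, *Asymptotic properties of steady plane solutions of the Navier–Stokes equations with bounded Dirichlet integral*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 5 (1978), pp. 381–404.

[10] J. Guillod, M. Korobkov, and X. Ren, *Existence and uniqueness for plane stationary Navier–Stokes flows with compactly supported force*, Comm. Math. Phys., 397 (2023), pp. 729–762; arXiv:2111.11042.

[11] J. Guillod and P. Wittwer, *Existence and uniqueness of steady weak solutions to the Navier–Stokes equations in $\mathbb R^2$*, arXiv:1703.06465.

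[12] H. Kim, *Existence and regularity of very weak solutions of the stationary Navier–Stokes equations*, Arch. Ration. Mech. Anal., 193 (2009), pp. 117–152.

[13] M. Korobkov, K. Pileckas, and R. Russo, *On convergence of arbitrary D-solution of steady Navier–Stokes system in 2D exterior domains*, Arch. Ration. Mech. Anal., 233 (2019), pp. 385–407.

[14] M. Korobkov and X. Ren, *On basic velocity estimates for the plane steady-state Navier–Stokes system and its applications*, arXiv:2405.17884.

[15] J. Leray, *Étude de diverses équations intégrales non linéaires et de quelques problèmes que pose l'hydrodynamique*, J. Math. Pures Appl., 12 (1933), pp. 1–82.

[16] E. Otárola and A. J. Salgado, *A weighted setting for the stationary Navier Stokes equations under singular forcing*, Appl. Math. Lett., 99 (2020), 105933.

[17] D. Serre, *Équations de Navier–Stokes stationnaires avec données peu régulières*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 10 (1983), pp. 543–559.

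[18] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier (Grenoble), 15 (1965), pp. 189–258.
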